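# The Optimal Variance Reduction of Nonparametric Importance Sampling for Monotone Path-Dependent Payouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric importance sampling learns its proposal from a pilot run. We determine how much variance it can remove when the payout $\varphi\ge0$ is a black box that is nondecreasing in $d$ equally spaced fixings of a Black–Scholes asset. Rarity is measured by a known number $L\ge2$ with $\mathbf E\varphi^3\le e^{2L}(\mathbf E\varphi)^3$. For a digital option this means an exercise probability of at least $e^{-L}$. No continuity, convexity or low effective dimension is assumed. For $0<\eta\le1/2$, a pilot run of $\exp\{C(L\log^2d/\eta^2)^{1/3}\}$ payout evaluations yields a proposal with expected relative variance $\mathcal O(\eta)$. Put $\eta_N=\sqrt L\,\log d/(\log N)^{3/2}$. If $\eta_N$ is below an absolute constant and $(\log N)^2\le d\le N$, the minimax relative mean square error with $N$ evaluations has order $\eta_N/N$ for two-stage importance sampling, and order $\eta_N^2/N$ for arbitrary randomized algorithms. All constants are absolute. Only payout evaluations are counted as cost.

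## 1. INTRODUCTION

Importance sampling (IS) is the standard remedy for Monte Carlo (MC) pricing problems that depend on rare events. Its difficulty lies in the choice of the proposal. Parametric methods, such as the change of drift of Glasserman, Heidelberger, and Shahabuddin (1999), work well when the important paths lie near one known path. Nonparametric IS (Zhang 1996) estimates the zero-variance proposal from a pilot run, so its variance reduction factor grows with the sample size. Its classical guarantees require a fixed low dimension and a smooth integrand.

Neddermeyer (2008) brought this method to path-dependent derivatives. His aim was an algorithm that needs no analysis of the payout, copes with rare events, and keeps improving as the sample grows. He avoids the curse of dimensionality by learning the proposal on a few principal components. Two problems remain. The variance due to the other coordinates does not decrease with the pilot size. Moreover, in his simulations the pilot run sometimes finds no path with a positive payout. This raises the question of how much can be learned on the whole path space, and at what cost in terms of rarity.

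This article answers the question for monotone payouts in the Black–Scholes model with equally spaced fixings. The class contains Asian calls, fixed-strike lookback calls, down-and-out and up-and-in calls, and their digital versions. We construct a two-stage algorithm and prove two things about it.

First, it attains bounded relative error, and indeed arbitrarily small relative variance, from payout values alone. For an event of probability $e^{-L}$, a pilot run of size $\exp\{CL^{1/3}(\log d)^{2/3}\}$ gives bounded relative error. This is $e^{o(L)}$ whenever $\log d=o(L)$, whereas crude MC needs about $e^L$ paths to observe the event once.

Second, the algorithm is optimal up to absolute constants in the range stated in the abstract. The best worst-case relative mean square errors (MSE) have the orders

$$\frac{\sqrt L\,\log d}{N(\log N)^{3/2}}\quad\text{for two-stage IS},\qquad \frac{L\,(\log d)^2}{N(\log N)^3}\quad\text{for all algorithms}.$$

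The second order is attained by adding a control variate learned from the same pilot run.

Section 2 gives the framework. Section 3 presents the algorithm and a variance bound for general Gaussian inputs. Section 4 applies the bound to path-dependent and multi-asset options, and Section 5 establishes optimality. Earlier results are compared in Section 6, and Section 7 concludes. The proofs are in the appendices.

## 2. MONOTONE PAYOUTS AND IMPORTANCE SAMPLING

Let $\gamma$ be the standard normal distribution on $\mathbb R^n$, with density $p$ and expectation $\mathbf E$. We write $\|\cdot\|$ for the norm of $L^2(\gamma)$, $|\cdot|$ for the Euclidean norm, and $\mathbb E$ for expectation over the randomness of an algorithm. The letters $c$ and $C$ denote positive absolute constants whose values may change.

A discounted payout is a Borel function $\varphi:\mathbb R^n\to[0,\infty)$. Its price is $I_\varphi=\mathbf E\varphi$.

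*Assumption 1:* $0<I_\varphi<\infty$ and $\mathbf E\varphi^3\le e^{2L}I_\varphi^3$, for a given $L\ge2$.

In the Black–Scholes model with $d\ge2$ equally spaced dates, the $t$-th fixing is an increasing function of $X_t=z_1+\dots+z_t$, where the $z_i$ are independent standard normal variables. Let $\mathcal M(d,L)$ be the class of payouts that are nondecreasing functions of $(X_1,\dots,X_d)$ and satisfy Assumption 1. Nonincreasing payouts are covered by a change of sign.

An *algorithm with budget $N$* evaluates $\varphi$ at no more than $N$ points, chosen adaptively and possibly at random, and returns an estimate $\hat I$. Operations that do not call $\varphi$ are free. These include integrating a known function and sampling from a known density.

A *two-stage IS scheme* is an algorithm that uses an arbitrary pilot run to select a density $q$ and then returns

$$\hat I=\frac1{N'}\sum_{i=1}^{N'}\varphi(x^i)\frac{p(x^i)}{q(x^i)},\qquad x^1,\dots,x^{N'}\sim q\ \text{ independently}.$$

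Both stages count towards the budget. Define

$$\mathcal R(N)=\inf\ \sup_{\varphi\in\mathcal M(d,L)}\frac{\mathbb E(\hat I-I_\varphi)^2}{I_\varphi^2},$$

where the infimum runs over all algorithms with budget $N$. Let $\mathcal R^{\rm IS}(N)$ be the same infimum over two-stage IS schemes. Neither definition requires unbiasedness.

## 3. NONPARAMETRIC IMPORTANCE SAMPLING ON THE WHOLE SPACE

Monotonicity is used only through the following consequence: all small perturbations of the input are dominated by a single shift.

*Assumption 2:* There are given $a_1,\dots,a_n>0$ and $h\in\mathbb R^n$ such that $\varphi(x+b)\le\varphi(x+h)$ for all $x$ and all $b$ in the box $Q=\prod_i(-a_i,a_i)$.

Let $H_k$, $k\in\mathbb N_0^n$, be the orthonormal Hermite polynomials. Put

$$\lambda_k=\sum_{i=1}^na_ik_i^{1/4},\qquad \mathcal K=\{k:\lambda_k\le5\},\qquad D=|\mathcal K|,\qquad \kappa=\sum_{k\in\mathcal K}H_k^2 .$$

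Then $\kappa\ge1$ and $\mathbf E\kappa=D$. The index set $\mathcal K$ takes the place of the low-dimensional subspace. For an integrable function $g\ge0$, write $g^*=g/\mathbf Eg$, with $g^*=1$ if $\mathbf Eg=0$.

---

**Algorithm – Nonparametric Importance Sampling with Brackets**

Select $\eta\in(0,1/2]$ with $\eta\ge60\sqrt L\,|h|$. Put

$$v=40h,\qquad G=D/\eta,\qquad J=\min\{\lceil\log G\rceil,\lfloor4L/\eta\rfloor\},\qquad M=\lceil G^{13}\rceil .$$

*Stage 1: Pilot run*

- Draw $\tilde x^1,\dots,\tilde x^M$ independently from the trial density $q_0=\kappa p/D$. Evaluate $\varphi(\tilde x^i+jv)$ for all integers $|j|\le J$.
- For $s>0$ and $|j|\le J$, set
$$T_{j,s}=\sum_{k\in\mathcal K}e^{-|j|\lambda_k}\left(\frac DM\sum_{i=1}^M\mathbf 1\{\varphi(\tilde x^i+jv)>s\}\frac{H_k(\tilde x^i)}{\kappa(\tilde x^i)}\right)H_k .$$
- Form the surrogate $\hat\varphi=\int_0^\infty\mathbf 1\{T_{0,s}\ge\frac12\}\,ds$ and, for $1\le j\le J$, the brackets
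$$\varphi_j^+=\int_0^\infty\mathbf 1\{T_{j,s}\ge\tfrac12e^{-j}\}\,ds,\qquad \varphi_j^-=\int_0^\infty\mathbf 1\{T_{-j,s}>1-\tfrac12e^{-j}\}\,ds .$$
- Set
$$r=\sum_{j=1}^Je^{-5j}\big(|\varphi_j^+-\hat\varphi|+|\varphi_j^--\hat\varphi|\big),\qquad w=\tfrac14\big(r^*+\hat\varphi^*+\kappa^*+1\big),\qquad w'=(1-\eta)\hat\varphi^*+\eta w .$$

*Stage 2: Estimation*

- For pure IS, draw $x^1,\dots,x^{N'}$ independently from $w'p$ and return
$$\hat I^{\rm IS}=\frac1{N'}\sum_i\frac{\varphi(x^i)}{w'(x^i)} .$$
- For IS with a control variate, draw them from $wp$ and return
$$\hat I^{\rm CV}=\mathbf E\hat\varphi+\frac1{N'}\sum_i\frac{\varphi(x^i)-\hat\varphi(x^i)}{w(x^i)} .$$

---

The integrals over $s$ are finite sums, because $T_{j,s}$ changes only at observed payout values and vanishes beyond the largest one.

**Theorem 1.** *Under Assumptions 1 and 2, with $\eta$ selected as above, Stage 1 uses at most $6(D/\eta)^{14}$ evaluations. Both estimators are unbiased, and*

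$$\mathbb E(\hat I^{\rm IS}-I_\varphi)^2\le\frac{C\eta}{N'}\,I_\varphi^2,\qquad \mathbb E(\hat I^{\rm CV}-I_\varphi)^2\le\frac{C\eta^2}{N'}\,I_\varphi^2 .$$

*Proof.* See Appendix A.

The main difficulty is that a good surrogate need not be a good proposal. It may miss a small part of the price, and the weights on that part can be enormous. The brackets prevent this. The $j$-th pair fails to enclose only $\mathcal O(\eta e^{-6j})$ of the price, while its width is $\mathcal O(\eta e^{4j})$. All brackets use the same $D$ polynomials, so this exponential gain requires no larger approximation space.

## 4. GAUSSIAN MODELS

It remains to choose the box so that $h$ is short and $D$ is small. For a path we use the Brownian bridge construction. At any date, only one of its basis functions on each scale is non-zero.

**Theorem 2.** *Let $L\ge2$ and $0<\eta\le1/2$. In each of the following cases, the coordinates, $a_i$ and $h$ can be chosen independently of the payout so that Theorem 1 applies.*

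*(i) For the class $\mathcal M(d,L)$, the number of evaluations in Stage 1 is at most*

$$\exp\big\{C(L/\eta^2)^{1/3}(\log d)^{2/3}\big\}.$$

*(ii) Let $X_i=\sqrt\varrho\,x_0+\sqrt{1-\varrho}\,x_i$ for $i=1,\dots,m$, where $m\ge2$ and $0<\varrho<1$. For nondecreasing functions of $(X_1,\dots,X_m)$ that satisfy Assumption 1, the number is at most*

$$\exp\big\{C\eta^{-1}\sqrt{L/\varrho}\,\log m\big\}.$$

*Proof.* See Appendix B.

Part (ii) covers the call on the maximum of equally correlated assets. In the simulations of Neddermeyer (2008), its effective dimension equals the number of assets. For fixed $L$, $\eta$ and $\varrho$, the pilot size in (ii) is polynomial in that number.

## 5. OPTIMALITY

**Theorem 3.** *Let $d\ge2$, $L\ge2$, $N\ge2$ and*

$$\eta_N=\frac{\sqrt L\,\log d}{(\log N)^{3/2}} .$$

*There are absolute constants $c_0,c,C>0$ with the following properties. If $\eta_N\le c_0$, then*

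$$\mathcal R^{\rm IS}(N)\le C\,\frac{\eta_N}N,\qquad \mathcal R(N)\le C\,\frac{\eta_N^2}N .$$

*If in addition $(\log N)^2\le d\le N$, then*

$$\mathcal R^{\rm IS}(N)\ge c\,\frac{\eta_N}N,\qquad \mathcal R(N)\ge c\,\frac{\eta_N^2}N .$$

*The upper bounds are attained by $\hat I^{\rm IS}$ and $\hat I^{\rm CV}$. The lower bounds already hold for digital payouts.*

*Proof.* See Appendix C.

Consider a monotone digital option with exercise probability $e^{-L}$. Crude MC has relative MSE $(e^L-1)/N$. Once $\eta_N\le c_0$, pure IS therefore achieves a variance reduction factor of at least

$$c\,e^L\,\frac{(\log N)^{3/2}}{\sqrt L\,\log d}.$$

The lower bound on $\mathcal R(N)$ applies to every method based on payout values, including stratification, splitting and randomized quasi-MC.

## 6. COMPARISON TO EARLIER RESULTS

Zhang (1996) and Neddermeyer (2008) treat a fixed smooth problem as the sample size grows. Their rates are polynomial on the coordinates that are learned, with constants depending on the payout. The bounds above cover all coordinates and are uniform over the payout.

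For black-box rare events, Deo and Murthy (2021) prove logarithmic efficiency for asymptotically homogeneous losses in fixed dimension. This criterion allows the relative variance to diverge. Arief et al. (2021) learn approximations of monotone rare-event sets and obtain guarantees for bounds on the probability. Bousquet (2012) uses monotonicity to accelerate MC in fixed dimension. We are not aware of an earlier bounded relative error guarantee for all monotone path payouts after a pilot run of subpolynomial size in the inverse probability.

Papageorgiou (1993) studied the integration of bounded monotone functions in fixed dimension. Bshouty and Tamon (1996) and Kunsch (2019) approximate monotone functions of many independent inputs by low-degree expansions, with absolute error. For Lipschitz functionals of diffusions, Dereich, Müller-Gronbach, and Ritter (2006) bound the optimal absolute MSE below by the order $N^{-1}(\log N)^{-3}$ and above by the order $N^{-1}(\log N)^{-1}$.

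Several ingredients of the proofs are known:

- Bounding influences through monotonicity is the idea of Bshouty and Tamon (1996).
- Lemma 1 rests on the rotation argument of Ledoux (1994), whose inequality Klivans, O'Donnell, and Servedio (2008) used for Hermite approximation.
- The iteration in Lemma 2 is in the spirit of Gromov and Milman (1983).
- The trial density is the one used for weighted least squares by Cohen and Migliorati (2017).
- Defensive mixtures are due to Hesterberg (1995), and Owen and Zhou (2000) combine them with control variates.
- The lower bound applies the method of Bakhvalov (1959) to the classical antichain of grid cells.

The main new step is the exponential bracketing estimate of Lemma 2.

## 7. CONCLUSION

For monotone Black–Scholes payouts satisfying Assumption 1, nonparametric IS needs no restriction to a subspace. Bounded relative error can be learned from payout values, and the variance reduction factor then continues to grow. In the range of Theorem 3, its optimal worst-case growth is $(\log N)^{3/2}$ for two-stage IS and $(\log N)^3$ for general algorithms.

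These results concern the number of payout evaluations. The constants are large and the remaining arithmetic is not counted, so no claim is made about running times at practical sample sizes.

## APPENDIX A: PROOF OF THEOREM 1

**Prerequisites.** For $g=\sum_kg_kH_k\in L^2(\gamma)$, define

$$\mathcal E(g)=\sum_k\lambda_kg_k^2,\qquad P_tg=\sum_ke^{-t\lambda_k}g_kH_k,\qquad \Pi g=\sum_{k\in\mathcal K}g_kH_k .$$

Let $\tau_1,\dots,\tau_n$ be independent positive stable variables with Laplace transforms $u\mapsto\exp(-ta_iu^{1/4})$. Let $\xi$ be an independent standard normal vector. By Mehler's formula, $P_tg(x)$ is the mean of $g$ at the random point with coordinates

$$e^{-\tau_i}x_i+\sqrt{1-e^{-2\tau_i}}\,\xi_i .$$

We use this pointwise version. It preserves positivity. Using the same $(\tau,\xi)$ for two starting points gives, for Borel $S$ and $u>0$,

$$P_t\mathbf 1_S(x)\le P_t\mathbf 1_{S+uQ}(y)\qquad\text{if }x-y\in uQ.\tag{1}$$

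We also use two elementary facts. The first is the Cauchy–Schwarz inequality, and the second holds for $f\ge0$ and $w>0$:

$$T^2\le\kappa\|T\|^2\quad\text{if }T=\Pi T,\qquad\qquad \frac{f^2}{w}=2\int_0^\infty(f-yw)_+\,dy.\tag{2}$$

**Lemma 1.** *For every Borel set $U$ there is a function $g$ with $\mathbf 1_U\le g\le\mathbf 1_{U+Q}$ and $\mathcal E(g)\le\gamma(U+Q)-\gamma(U)$.*

*Proof.* Take $g=(1-\operatorname{dist}(\cdot,U))_+$, with distance in the norm $\max_i|y_i|/a_i$. Almost everywhere, $\sum_ia_i|\partial_ig|\le1$, and the gradient vanishes where $g$ equals 0 or 1. Hence

$$\sum_ia_i\mathbf E|\partial_ig|\le\gamma(U+Q)-\gamma(U).$$

Fix $i$. Let $x^\vartheta$ be $x$ with its $i$-th coordinate replaced by $x_i\cos\vartheta+\xi_i\sin\vartheta$. The derivative of this coordinate in $\vartheta$ is standard normal and independent of $x^\vartheta$. Since $0\le g\le1$, for $\vartheta=\arccos e^{-u}$ we obtain

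$$\sum_k(1-e^{-uk_i})g_k^2=\tfrac12\mathbf E\big(g(x^\vartheta)-g(x)\big)^2\le\tfrac12\mathbf E\big|g(x^\vartheta)-g(x)\big|\le\frac{\vartheta}{\sqrt{2\pi}}\,\mathbf E|\partial_ig| .$$

Now $\vartheta\le\min\{\sqrt{2u},\pi/2\}$, and

$$k_i^{1/4}=\frac1{4\Gamma(3/4)}\int_0^\infty(1-e^{-uk_i})\,u^{-5/4}\,du .$$

Splitting the integral at $u=1$ gives

$$\sum_kk_i^{1/4}g_k^2\le\frac{4\sqrt2+2\pi}{4\Gamma(3/4)\sqrt{2\pi}}\,\mathbf E|\partial_ig|\le\mathbf E|\partial_ig| .$$

Multiply by $a_i$ and sum. ∎

**Lemma 2.** *Let $j\ge1$ be an integer, and let $A,B$ be Borel sets with $A+40jQ\subseteq B$. For $T\in L^2(\gamma)$, put*

$$\delta=\gamma(B\setminus A),\qquad z=\|T-\Pi P_j\mathbf 1_B\|^2,\qquad \hat B=\{T\ge\tfrac12e^{-j}\}.$$

*Then $\|\mathbf 1_A-\Pi\mathbf 1_A\|^2\le4\delta$, and*

$$\gamma(A\setminus\hat B)\le C(\delta e^{-7j}+ze^{2j}),\qquad \gamma(\hat B\setminus A)\le C(\delta e^{3j}+ze^{2j}).$$

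*Proof.* Lemma 1 gives $g$ with $\mathbf 1_A\le g\le\mathbf 1_B$ and $\mathcal E(g)\le\delta$. Thus $\|g-\Pi g\|^2\le\delta/5$ and $\|g-P_jg\|^2\le j\delta$. Both indicators are within $\sqrt\delta$ of $g$. For $f,f'\in\{\mathbf 1_A,\mathbf 1_B\}$, it follows that

$$\|f-\Pi f\|^2\le4\delta,\qquad \|f-P_jf'\|^2\le9j\delta.\tag{3}$$

This proves the first claim. Since $\lambda_k>5$ outside $\mathcal K$, it also gives

$$\|T-P_j\mathbf 1_B\|^2\le2z+8\delta e^{-10j}.\tag{4}$$

On $\hat B\setminus A$ we have $|T-\mathbf 1_A|\ge e^{-j}/2$. The last claim follows from (3), (4) and Chebyshev's inequality.

For the middle claim, let $U=\{x\in A:P_j\mathbf 1_B(x)<e^{-j}\}$. On $A\setminus(\hat B\cup U)$ we have $P_j\mathbf 1_B-T\ge e^{-j}/2$. By (4), this set has measure at most $8ze^{2j}+32\delta e^{-8j}$. It remains to bound $\gamma(U)$, which we may assume is positive.

Put $U_0=U$ and $U_i=U+iQ$. If $1\le i\le20j$ and $x\in U_i$, choose $y\in U$ with $x-y\in iQ$. By (1),

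$$P_j\mathbf 1_{A+iQ}(x)\le P_j\mathbf 1_{A+2iQ}(y)\le P_j\mathbf 1_B(y)<e^{-j}.\tag{5}$$

Fix $0\le i<20j$ and put $R=\gamma(U_{i+1})/\gamma(U_i)$. Let $g$ now be the function given by Lemma 1 for $U_i$. Since $g\le\mathbf 1_{U_{i+1}}\le\mathbf 1_{A+(i+1)Q}$, inequality (5) gives

$$\mathbf E[gP_jg]\le e^{-j}\gamma(U_{i+1}).$$

On the other hand, Jensen's inequality for the weights $g_k^2/\|g\|^2$ gives

$$\mathbf E[gP_jg]\ge\|g\|^2\exp\{-j\mathcal E(g)/\|g\|^2\}\ge\gamma(U_i)\,e^{-j(R-1)}.$$

Hence $Re^{j(R-1)}\ge e^j$, which forces $R\ge3/2$. Iterating, we get $\gamma(U)\le(2/3)^{20j}\gamma(U_{20j})$.

Finally, $U_{20j}\subseteq B$, and (5) shows that $\mathbf 1_B-P_j\mathbf 1_A\ge1/2$ on $U_{20j}$. So $\gamma(U_{20j})\le36j\delta$ by (3). As $(2/3)^{20}<e^{-8}$, we conclude that $\gamma(U)\le C\delta e^{-7j}$. ∎

**Proof of Theorem 1.** The algorithm is equivariant under scaling of $\varphi$, so assume $I_\varphi=1$. The number of pilot evaluations is $(2J+1)M\le6G^{14}$. Given the pilot run, both estimators are unbiased because $w$ and $w'$ are positive. Put $J_1=\lfloor4L/\eta\rfloor$.

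*Step 1: Shifts.* For $u\in\mathbb R^n$ and $0<\beta\le2$, Assumption 1 and Jensen's inequality under the density $\varphi p$ give $\mathbf E\varphi^{1+\beta}\le e^{\beta L}$. By Hölder's inequality,

$$\mathbf E\varphi(\cdot+u)=\mathbf E\big[\varphi(x)\,e^{\langle u,x\rangle-|u|^2/2}\big]\le\exp\{\beta L+|u|^2/(2\beta)\}.$$

For $|u|\le2\sqrt{2L}$, optimizing over $\beta$ gives the bound $\exp(\sqrt{2L}\,|u|)$. The Cauchy–Schwarz inequality also gives

$$\mathbf E\varphi(\cdot+u)\;\mathbf E\varphi(\cdot-u)\ge e^{-|u|^2}.$$

Take $u=jv$ with $1\le j\le J_1$. Then $|u|\le j\eta/\sqrt{2L}\le2\sqrt{2L}$, so $|u|^2\le2\eta j$. Therefore

$$\mathbf E\varphi(\cdot+jv)\le e^{\eta j}\le1+\eta e^j,\qquad \mathbf E\varphi(\cdot-jv)\ge e^{-3\eta j}\ge1-3\eta e^j.\tag{6}$$

Let $A_{j,s}=\{x:\varphi(x+jv)>s\}$. Iterating Assumption 2 gives $\varphi(x-jv)\le\varphi(x+b)\le\varphi(x+jv)$ for $b\in40jQ$. Hence

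$$A_{0,s}+40jQ\subseteq A_{j,s},\qquad A_{0,s}^c+40jQ\subseteq A_{-j,s}^c .$$

Lemma 2 applies to both pairs. By (6), the corresponding numbers $\delta=\delta(s)$ satisfy

$$\int_0^\infty\delta(s)\,ds\le3\eta e^j\qquad(1\le j\le J_1).\tag{7}$$

*Step 2: The trial density.* We claim that

$$\mathbf E(\varphi-y\kappa)_+\le C\min\{1,y^{-3/2}\}\qquad(y>0).\tag{8}$$

Let $\bar T_{j,s}=\Pi P_{|j|}\mathbf 1_{A_{j,s}}$. For $1\le j\le J_1$, define $\bar\varphi_j^+$ like $\varphi_j^+$, with $\bar T_{j,s}$ in place of $T_{j,s}$. Recall that $\varphi=\int_0^\infty\mathbf 1_{A_{0,s}}\,ds$. Lemma 2 with $z=0$, together with (7), gives $\mathbf E(\varphi-\bar\varphi_j^+)_+\le Ce^{-6j}$. By (2) and (6),

$$\bar\varphi_j^+\le4e^{2j}\int_0^\infty\bar T_{j,s}^2\,ds\le4e^{2j}\kappa\int_0^\infty\gamma(A_{j,s})\,ds\le4e^{3j}\kappa .$$

The left side of (8) is at most 1 and is nonincreasing in $y$. So (8) follows for $y\le4e^{3(J_1+1)}$. Any larger $y$ exceeds $e^{12L}$, and then

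$$\mathbf E(\varphi-y\kappa)_+\le y^{-2}\mathbf E\varphi^3\le y^{-3/2}.$$

This proves (8). By (2), it implies $\mathbf E[\varphi^2/\kappa]\le C$.

*Step 3: The pilot error.* The estimated Hermite coefficients of $\mathbf 1_{A_{j,s}}$ are unbiased, and their variances sum to at most $D\gamma(A_{j,s})/M$. Put

$$Z=\sum_{|j|\le J}\int_0^\infty\|T_{j,s}-\bar T_{j,s}\|^2\,ds .$$

By (6), and since $\varphi(\cdot-jv)\le\varphi$ for $j\ge0$, we have $\mathbb EZ\le CDe^J/M$. Call the pilot run *good* if $Z\le\eta e^{-8J}$. Since $e^J\le eG$, it fails to be good with probability at most $CG^{10}/M$.

*Step 4: A good pilot run.* Put $\rho=|\varphi-\hat\varphi|$. The first claim of Lemma 2, and (7) with $j=1$, give

$$\mathbf E\rho\le4\int_0^\infty\|T_{0,s}-\mathbf 1_{A_{0,s}}\|^2\,ds\le C\eta .$$

Apply Lemma 2 to the first pair of Step 1 with $T=T_{j,s}$, and to the second pair with $T=1-T_{-j,s}$. Integrating over $s$ yields, for $1\le j\le J$,

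$$\mathbf E(\varphi-\varphi_j^+)_++\mathbf E(\varphi_j^--\varphi)_+\le C\eta e^{-6j},\qquad \mathbf E|\varphi_j^\pm-\varphi|\le C\eta e^{4j}.\tag{9}$$

Consequently $\mathbf Er\le C\eta$ and $\mathbf E\hat\varphi\le C$. So there is an absolute constant $C_1\ge1$ with $r\le C_1\eta w$ and $\hat\varphi\le C_1w$ almost everywhere. Moreover,

$$\rho\le e^{5j}r+(\varphi-\varphi_j^+)_++(\varphi_j^--\varphi)_+ .$$

Put $y_j=C_1\eta e^{5j}$. By (9), $\mathbf E(\rho-yw)_+\le C\eta e^{-6j}$ whenever $y\ge y_j$ and $1\le j\le J$. For $y\le y_1$ we use $\mathbf E\rho\le C\eta$. Summing over the intervals $[y_j,y_{j+1}]$ gives

$$\int_0^{y_{J+1}}\mathbf E(\rho-yw)_+\,dy\le C\eta^2 .$$

For both possible values of $J$ we have $y_{J+1}\ge C_1$. Hence $(\rho-yw)_+\le(\varphi-yw)_+$ for $y\ge y_{J+1}$. There are two cases.

- If $J=J_1$, use $w\ge1/4$. The remaining integral is at most
$$16e^{2L}/y_{J+1}\le C\eta^{-1}e^{2L-20L/\eta}\le C\eta^2 .$$
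- If $J=\lceil\log G\rceil$, use $w\ge\kappa/(4D)$ and (8). The remaining integral is at most
$$CD^{3/2}y_{J+1}^{-1/2}\le CD^{3/2}(\eta G^5)^{-1/2}\le C\eta^2 .$$

By (2), a good pilot run therefore gives $\mathbf E[\rho^2/w]\le C\eta^2$.

*Step 5: The other pilot runs.* Put

$$V=\int_0^\infty\|T_{0,s}\|^2\,ds,\qquad \hat S=\frac DM\sum_{i=1}^M\frac{\varphi(\tilde x^i)}{\kappa(\tilde x^i)} .$$

Convexity of the squared norm gives $V\le D\hat S$. By Step 2, $\hat S$ has mean 1 and variance at most $CD/M$. From $\hat\varphi\le4\int_0^\infty T_{0,s}^2\,ds$ and (2), we get $\hat\varphi\le4V\kappa$ and $\mathbf E\hat\varphi\le4V$. Thus, for every pilot run,

$$\mathbf E[\rho^2/w]\le4D\,\mathbf E[(\varphi^2+\hat\varphi^2)/\kappa]\le CD^3\{1+(\hat S-1)^2\}.$$

The runs that are not good contribute at most $CD^3(G^{10}+D)/M\le C\eta^2$ to the expectation. Together with Step 4, this gives

$$\mathbb E\,\mathbf E[\rho^2/w]\le C\eta^2.\tag{10}$$

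*Step 6: The estimators.* The conditional variance of $\hat I^{\rm CV}$ is at most $\mathbf E[\rho^2/w]/N'$, so (10) proves its bound.

For pure IS, put $\mu=\mathbf E\hat\varphi/(1-\eta)$. Then $\varphi-\mu w'=\varphi-\hat\varphi-\mu\eta w$ almost everywhere, and $w'\ge\eta w$. The conditional variance of one summand is at most

$$\mathbf E\frac{(\varphi-\mu w')^2}{w'}\le\frac2\eta\,\mathbf E[\rho^2/w]+2\eta\mu^2 .$$

Finally, $\mu^2\le4(1+\mathbf E\rho)^2\le8+8\,\mathbf E[\rho^2/w]$. By (10), the expected variance is at most $C\eta$. ∎

## APPENDIX B: PROOF OF THEOREM 2

Let $\zeta(y)=\sum_{k\ge0}\exp(-yk^{1/4})$. This function is decreasing. It satisfies $\zeta(y)\le1+24y^{-4}$ for $y>0$, and $\zeta(y)\le1+Ce^{-y}$ for $y\ge1$. For every $\theta>0$,

$$D\le\sum_ke^{\theta(5-\lambda_k)}=e^{5\theta}\prod_i\zeta(\theta a_i).\tag{11}$$

**(i)** Extend the random walk to $n$ steps, where $n$ is the least power of two with $n\ge d$. Put $R=1+\log_2n$. Let $x$ be the coordinates of the increment vector in the orthonormal Haar basis.

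A Haar vector of *length* $2^l$ and *position* $i\ge1$ is supported on $((i-1)2^l,i2^l]$. Its partial sum at time $t$ vanishes outside this interval and has modulus at most $\min\{t,2^l\}2^{-l/2}$. The same holds for the constant vector, to which we assign length $n$ and position 1. Each position occurs at most $R$ times.

Let $\theta>0$, $b=\theta/R$ and $\omega(y)=\min\{y^{3/4},y^{1/4}\}$. Give every coordinate of position $i$ the half-width $\omega(i/b)/\theta$. By (11),

$$\log D\le5\theta+R\sum_{i\ge1}\log\zeta(\omega(i/b))\le5\theta+Rb\int_0^\infty\log\zeta(\omega(y))\,dy\le C\theta .$$

Next we bound the change of $X_t$ under a perturbation from $Q$. Apart from the constant vector, only one vector of each length contributes.

If $2^l<t$, its position is at most $2t/2^l$. With $y=t/(b2^l)$, its contribution is at most

$$\theta^{-1}\omega(2y)\,2^{l/2}\le2\theta^{-1}\sqrt{t/b}\,\min\{y^{1/4},y^{-1/4}\}.$$

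If $2^l\ge t$, its position is 1. Since $\omega(y)\le\sqrt y$, its contribution is at most $\theta^{-1}\sqrt{t/b}\,\sqrt{t/2^l}$. The same bound holds for the constant vector.

These bounds form geometric series in $l$. So $X_t$ changes by at most $C_2\theta^{-1}\sqrt{t/b}$, for an absolute constant $C_2$. Let $h$ be the coordinate vector of the path $t\mapsto C_2\theta^{-1}\sqrt{t/b}$. Then Assumption 2 holds for every nondecreasing payout, and

$$|h|^2=\frac{C_2^2}{\theta^2b}\sum_{t\le n}(\sqrt t-\sqrt{t-1})^2\le\frac{C_2^2R^2}{\theta^3}.$$

The choice $\theta=(60C_2\sqrt L\,R/\eta)^{2/3}$ gives $60\sqrt L\,|h|\le\eta$. Since $\log(1/\eta)\le C\theta$ and $R\le C\log d$, the claim follows from Theorem 1.

**(ii)** Give all $m+1$ coordinates the half-width $a=\eta\sqrt\varrho/(120\sqrt L)$. Let $h$ shift $x_0$ by $2a/\sqrt\varrho$. Assumption 2 holds, and $60\sqrt L\,|h|=\eta$. Taking $\theta=(1+\log m)/a$ in (11) gives $\log D\le5\theta+C$, and the claim follows. ∎

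## APPENDIX C: PROOF OF THEOREM 3

If $c_0$ is small, the condition $\eta_N\le c_0$ forces $N$ to exceed any prescribed absolute constant.

**Upper bounds.** Apply Theorem 2(i) with $\eta=C_3\eta_N$. Choose the absolute constant $C_3$ so large that Stage 1 uses at most $\sqrt N$ evaluations, and require $c_0\le1/(2C_3)$. At least $N/2$ evaluations remain for Stage 2, and Theorem 1 gives both bounds.

**Lower bounds.**

*Step 1: A grid.* Put

$$\ell=\log N,\qquad R=\lfloor\tfrac14\log_2d\rfloor,\qquad m=\lceil\ell/R\rceil,\qquad \nu=mR,\qquad \varepsilon=1/100 .$$

The assumptions give $R\ge1$, $\ell\le\nu\le2\ell$, $m2^R\le d$ and $L\le m^3R$.

Consider the $\nu$ dates $t=i2^j$ with $m<i\le2m$ and $0\le j<R$. For such a date put $\delta_t=\varepsilon2^{j/2}$. With offsets $u_t\in[0,1)$, define

$$S=\sum_tX_t/\delta_t,\qquad F=\sum_t\lfloor X_t/\delta_t+u_t\rfloor .$$

Then $|F-S|\le\nu$. A *cell* is a set on which all $\nu$ integer parts are constant.

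Let $\sigma^2=\operatorname{Var}S$ and $Y_j=2^{-j/2}\sum_{m<i\le2m}X_{i2^j}$. Since $\operatorname{Cov}(X_t,X_{t'})=\min\{t,t'\}$, we have $\operatorname{Var}Y_j\ge m^3$ and $0\le\operatorname{Cov}(Y_j,Y_{j'})\le2m^32^{-|j-j'|/2}$. Hence

$$\max\{L,\nu\}\le m^3R\le\varepsilon^2\sigma^2\le12m^3R\le96\,\ell^3/R^2.\tag{12}$$

*Step 2: A heavy layer.* First let the offsets be independent and uniform. Given the path, $F-S$ is a sum of $\nu$ independent centered variables, each with range at most 1. By Hoeffding's lemma, $F$ is sub-Gaussian with variance proxy $\sigma^2+\nu/4\le2\sigma^2$.

Put $k_1=\lceil4\sigma\sqrt L\rceil\le5\sigma\sqrt L$. By averaging, we can fix offsets such that $\gamma(|F|\ge k_1)\le2e^{-4L}$.

Write $\Gamma_k=\gamma(F\ge k)$. Then $\Gamma_{-k_1}\ge0.99$ and $\Gamma_{k_1}<2e^{-L}$. Consider the ratios $\Gamma_{k+1}/\Gamma_k$ for the integers $k\ge-k_1$ with $\Gamma_k\ge2e^{-L}$. There are at most $2k_1$ of them, and their product is at most $2e^{-L}/0.99\le e^{-L/2}$. So one of them is at most $\exp\{-\sqrt L/(20\sigma)\}$.

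Fix this $k$. Put $\Gamma=\Gamma_k$ and $\alpha=\gamma(F=k)$. Then $|k|\le k_1$ and $\Gamma\ge2e^{-L}$. By (12),

$$\frac\alpha\Gamma\ge\frac{\sqrt L}{40\sigma}\ge c\,\eta_N.\tag{13}$$

*Step 3: The cells in the layer are small.* Let $\xi\in\mathbb R^\nu$ consist of the standardized increments of $X$ between successive selected dates, starting from time 0. This is a standard normal vector. The gap before the date $i2^j$ is at least $2^j$, so every cell has volume at most $\varepsilon^\nu$ in these coordinates. Also $|S|\le\sigma|\xi|$.

Put $y=(|k|-\nu)_+/\sigma$ and $y'=2\nu/\sigma$. On $\{F=k\}$ we have $|\xi|\ge y$. Each cell in this layer therefore has probability at most $\varepsilon^\nu e^{-y^2/2}$. On the other hand, the standard lower bound for the normal tail gives

$$\Gamma\ge\gamma\big(S\ge\sigma(y+y')\big)\ge\frac{e^{-(y+y')^2/2}}{3(1+y+y')} .$$

We have $y\le5\sqrt L$. By (12), $yy'\le10\varepsilon\nu$, $y'^2/2\le2\varepsilon^2\nu$ and $1+y+y'\le C\ell^{3/2}$. So each cell in the layer has probability at most $C\ell^{3/2}e^{-4\nu}\Gamma$. Since $\nu\ge\log N$ and $\alpha\ge c\ell^{-3/2}\Gamma$, this is at most $\alpha/(8N)$.

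By adding cells one at a time, form $2N$ disjoint groups of cells in the layer, each with probability between $\alpha/(8N)$ and $\alpha/(4N)$.

*Step 4: A random payout.* Assign independent fair bits to the groups. Let $\varphi$ equal the assigned bit on each group, 1 on the rest of $\{F\ge k\}$, and 0 on $\{F<k\}$.

Raising the fixings either leaves the cell unchanged or strictly increases $F$. Hence $\varphi$ is nondecreasing. Moreover, $e^{-L}\le\Gamma/2\le I_\varphi\le\Gamma$, so $\varphi\in\mathcal M(d,L)$.

It suffices to bound the MSE averaged over the bits. Condition on the internal randomness of an algorithm and on its observations. After at most $N$ evaluations, at least $N$ groups are unvisited, and their bits are still independent and fair. The conditional variance of $I_\varphi$ is therefore at least

$$\frac N4\Big(\frac\alpha{8N}\Big)^2=\frac{\alpha^2}{256N}.$$

With (13), this proves $\mathcal R(N)\ge c\eta_N^2/N$.

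*Step 5: Two-stage IS.* Condition on the pilot run, which fixes $q$. Let $B_1$ and $B_0$ be the unions of the unvisited groups with bit 1 and bit 0, respectively.

By Chebyshev's inequality, with probability at least $1/2$ each union contains at least a quarter of the unvisited groups. This event is invariant under flipping all unvisited bits. Hence, with probability at least $1/4$,

$$\gamma(B_1)\ge\alpha/32\qquad\text{and}\qquad q(B_1)\le q(B_0),$$

where $q(B)=\int_Bq$. Fix such bits. Let $Y=\varphi p/q$ be one summand of the second stage, and let $\mu=\int_{\{q>0\}}\varphi p$ be its mean.

If $I_\varphi-\mu\ge\alpha/64$, the squared bias is at least $c\alpha^2$. This is at least $c\alpha\Gamma/N$, because $\alpha/\Gamma\ge1/N$.

Otherwise $\mu\ge\Gamma/4$, and $\beta=\gamma(B_1\cap\{q>0\})$ satisfies $\beta\ge\alpha/64$. Since $Y=0$ on $B_0$, the Cauchy–Schwarz inequality on $B_1$ gives

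$$\operatorname{Var}Y\ge\frac{(\beta-\mu\,q(B_1))^2}{q(B_1)}+\mu^2q(B_0)\ge\frac{\mu\beta}2\ge\frac{\alpha\Gamma}{512}.$$

For the middle inequality, use the second term if $\mu\,q(B_1)\ge\beta/2$ and the first term otherwise.

As $N'\le N$, the MSE is at least $c\alpha\Gamma/N$ in both cases. Dividing by $I_\varphi^2\le\Gamma^2$ and using (13) proves $\mathcal R^{\rm IS}(N)\ge c\eta_N/N$. ∎
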